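# Exact Learning of Unions of Graph Patterns over Finite Alphabets: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph pattern is an edge-labeled graph in which some edges are variables, and each variable may be replaced, independently of the others, by a graph from a fixed class $\mathcal C$. For trees and two-terminal series parallel graphs, finite unions of such patterns are known to be learnable from equivalence and subset queries when there are infinitely many edge labels. In this paper, we settle the problem over finite alphabets for every class $\mathcal C$ of two-terminal graphs that properly contains the paths and is closed under edge replacement and its inverse. If $\mathcal C$ has infinitely many 3-connected building blocks, then all finite unions are learnable in polynomial time, even with one label. Otherwise, over every finite alphabet, unions of just *two* patterns of size $s$ require equivalence, membership and subset queries of total size $2^{s^{\Omega(1)}}$. This bound is unconditional. Under standard cryptographic assumptions, two patterns are also not learnable from equivalence and membership queries with arbitrary hypotheses. We further determine exactly when membership queries can replace subset queries. They can for planar graphs and for graphs of treewidth at most three. Finally, we extend the unconditional bound to two tree patterns and to finite unions of regular string patterns, over two or more labels.

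## 1 Introduction

Markup documents, electrical networks and molecules are naturally described by labeled graphs. A common way to express what such data share is a *linear graph pattern*, a graph with some variable edges that stand for unspecified subgraphs. The language of a pattern consists of the graphs obtained by filling in its variables. Since real data are heterogeneous, one wants to learn finite unions of these languages. We study this problem in the exact learning model of Angluin [2].

Okada, Matsumoto, Uchida, Suzuki and Shoudai [14], extending [11], gave an algorithm that learns such unions from equivalence and restricted subset queries. It applies to rooted trees and to two-terminal series parallel (TTSP) graphs, which they describe by *simple* programs of the Formal Graph System of [19]. They left open the classes beyond simple programs, and named planar graphs first. Their analysis requires infinitely many edge labels, so that a label absent from the target can impersonate a variable. Data such as molecules have only a few edge labels. The basic question is therefore whether the infinite alphabet is a convenience or the reason that learning is possible.

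We show that the answer depends on the graph class, and that the *richer* classes are the easy ones. Call a class of two-terminal graphs *closed* if it contains the paths and is closed under edge replacement and its inverse. Such a class is generated by series composition, possibly parallel composition, and a set of 3-connected building blocks, its *primes*. Let $\mathcal C$ be any closed class other than the class of paths, and fix any finite nonempty alphabet.

- If $\mathcal C$ has infinitely many primes, then unions of $m$ patterns are learnable in polynomial time with $m+1$ equivalence queries and polynomially many restricted subset queries (Theorem 1). Membership queries can take the place of subset queries if and only if the primes satisfy a density condition (Theorems 2 and 4).
- If $\mathcal C$ has finitely many primes, then unions of two patterns of size $s$ require equivalence, membership and subset queries of total size $2^{s^{\Omega(1)}}$, even for a randomized learner with unlimited computing power (Theorem 3). If there are pseudorandom functions in $\mathrm{NC}^1$, then they are not learnable from equivalence and membership queries with any efficiently evaluable hypotheses (Theorem 6).

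Thus unlabeled planar patterns are learnable from equivalence and membership queries alone, while for TTSP graphs no fixed finite alphabet suffices. There is no conflict between these facts: in the larger class the learner can ask about more graphs, and a prime absent from the target does the work of an unused label. For a 3-connected graph $H$, the $H$-minor-free class is learnable unless $H$ is $K_4$ or the wheel with four spokes (Corollary 2). The unconditional lower bound also holds for two ordered or unordered tree patterns, and for unions of polynomially many regular string patterns (Theorem 5).

As for related work, the lower bound in [14] concerns equivalence queries that return no counterexample, whereas ours allows counterexamples. The lower bound of Amoth et al. [1] for unordered tree patterns uses repeated variables. Goldman and Kwek [7] relate unions of string patterns with fixed-length substitutions to DNF formulas. For unions of $m$ regular string patterns, about $2m$ letters restore the compactness property that underlies the known algorithms [15]. Our results rule out any such threshold for trees and TTSP graphs. Shoudai et al. [16] learn recursively defined graph languages of bounded degree, in the different model of identification in the limit.

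Our learning algorithm is that of [14], and the new ingredient in its analysis is Lemma 2. Simulating subset queries by membership queries through spare symbols goes back to Arimura et al. [5]. Our lower bounds use the adversary method of [3,8], the gap between randomized and nondeterministic communication for equality [10], and the device of accepting all malformed inputs [4]. To merge many patterns into one, we adapt a sliding construction of Miklau and Suciu [12].

The rest of the paper is arranged as follows. Section 2 defines patterns, closed classes and the learning model. Section 3 gives the positive results and Section 4 the hardness results. Section 5 summarizes them and lists open problems.

## 2 Preliminaries

We use undirected two-terminal graphs without vertex labels, and substitute graphs at their terminals. A TTSP graph has a unique orientation from source to sink, so omitting directions loses nothing for that class. Tree patterns are defined separately before Theorem 5.

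### 2.1 Linear Graph Patterns

A *network* is a finite loopless multigraph $G$ with two distinct *terminals*, the source and the sink, in which every vertex and edge lies on a simple source–sink path. Adding a new edge between the terminals gives a 2-connected multigraph $G^+$. Isomorphisms preserve the source and the sink, and isomorphic objects are identified. *Reversal* exchanges the terminals. To *replace* an edge by a network $H$, delete the edge and identify its ends with the terminals of $H$, in either order.

Let $\Lambda$ be a nonempty alphabet and fix $a\in\Lambda$. A *(linear graph) pattern* is a network in which each edge is either a *constant*, labeled in $\Lambda$, or a *variable*. All variables are distinct, so we write each of them as $*$. A *labeled graph* is a pattern without variables. The size $|g|$ is the number of edges, including variables, and $\|S\|=\sum_{g\in S}|g|$. We write $f\preceq g$, and call $f$ an *instance* of $g$, if $f$ arises by replacing variables of $g$ by patterns. This relation is transitive.

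A nonempty set $M$ of edges of $G$ is a *module* if exactly two vertices are incident both with $M$ and with $E(G^+)\setminus M$. Then $M$ forms a network $G[M]$ with these two terminals, and $G$ arises from a network $G/M$ by replacing an edge by $G[M]$. For a pattern $g$, the new edge of $g/M$ is a variable, so $g\preceq g/M$. Conversely, a derivation of $f\preceq g$ partitions the edges of $f$ into modules, one for each edge of $g$. We call them the *parts*.

A *generator* is a network with at least two edges whose only modules are the single edges and the whole edge set. The generators are the two-edge path, the pair of parallel edges, and the *primes*, which are the networks $P$ with $P^+$ simple and 3-connected. We use the classical decomposition theorem.

**Lemma 1.** *([17,18,9]) Every network with at least two edges has exactly one of the following types: a series composition of at least two non-series networks; a parallel composition of at least two non-parallel networks; or a prime whose edges are replaced by networks. The edge sets of the constituents are unique. Iterating gives a decomposition tree, computable in polynomial time, whose nodes are edge sets and whose leaves are single edges. The modules are exactly the nodes, the unions of consecutive children of a series node, and the unions of children of a parallel node.*

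Three consequences are used throughout.

- A node and a module are either disjoint or nested.
- An instance of a pattern with at least two edges has the same type as the pattern, and the same prime in the third case.
- Write series composition as a product. Every labeled graph is a unique product of non-series labeled graphs, which we call *factors*.

### 2.2 Graph Languages of Closed Classes

A class $\mathcal C$ of networks is *closed* if it contains the two-edge path, and the result of replacing an edge of $G$ by $H$ lies in $\mathcal C$ if and only if both $G$ and $H$ do. By Lemma 1, a closed class consists of all networks built by replacement from its generators. Any set of generators that contains the two-edge path and is closed under reversal can occur.

The TTSP graphs form the closed class with both two-edge generators and no prime. Replacement is a 2-sum of $G^+$ and $H^+$. Both summands are minors of the sum, and a 3-connected minor of the sum is a minor of a summand. Hence excluding 3-connected minors from $G^+$ defines a closed class. An example is the class of *planar* networks, those with $G^+$ planar. Bounding the treewidth of $G^+$ by a constant $w\ge2$ also defines a closed class.

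We count primes up to reversal. The class $\mathcal C$ is *dense* if there is a constant $c$ such that, for every integer $b\ge2$, some set of primes of $\mathcal C$ has total size in $(b,b^c]$.

Once $\mathcal C$ is fixed, all patterns and labeled graphs are understood to have their networks in $\mathcal C$. The *language* $L(g)$ is the set of labeled graphs $G\preceq g$, and $L(S)=\bigcup_{g\in S}L(g)$. Note that $L(gh)=L(g)L(h)$.

### 2.3 Learning Model

The *target* $\mathcal T$ is a set of $m$ patterns of total size $s$. The learner may ask the following queries.

1. **Membership query:** Given a labeled graph $G$, the oracle says whether $G\in L(\mathcal T)$.
2. **Subset query:** Given a finite set $S$ of patterns, the oracle says `yes` if $L(S)\subseteq L(\mathcal T)$, and otherwise returns a member of $L(S)\setminus L(\mathcal T)$. A *restricted* subset query returns only `yes` or `no`.
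3. **Equivalence query:** Given $S$, the oracle says `yes` if $L(S)=L(\mathcal T)$, and otherwise returns a counterexample from the symmetric difference.

The learner *identifies* $\mathcal T$ if it outputs $S$ with $L(S)=L(\mathcal T)$. Let $n$ be the largest size of a counterexample to an equivalence query received so far. A query has *cost* one plus its size, and costs add up. A learner has *polynomial time* (*polynomial cost*) if at every moment its time (cost) is bounded by a polynomial in $s$ and $n$.

A family of targets is *exponentially hard* if the following holds for some $\delta>0$ and all large $s$. For every learner, possibly randomized and using all three kinds of queries, there are a target of size at most $s$ and correct oracles for it such that, with probability at least $0.99$:

- the learner does not identify the target within cost $2^{s^\delta}$, and
- every equivalence query made within this cost receives a counterexample of size at most $s$.

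## 3 Learning Finite Unions of Graph Languages

In this section $\mathcal C$ is a closed class with infinitely many primes. The alphabet is arbitrary and may have one element.

For a pattern $g$, let $\mathrm{Up}(g)$ be the set of patterns $g/M$ such that $M$ is a single constant edge, or $M$ is a module of variables that forms a generator. By Lemma 1, a module of the second kind is a prime node whose children are variables, two consecutive variables under a series node, or two variables under a parallel node. In the last case all choices under the same node give the same pattern. Hence $\mathrm{Up}(g)$ has at most $|g|$ members and can be listed in polynomial time. Its members belong to $\mathcal C$ because $\mathcal C$ is closed.

```
Algorithm LEARN
1.  S := ∅;
2.  while the equivalence query on S returns a counterexample G do
3.      g := G;
4.      while the restricted subset query on {f} returns yes
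              for some f in Up(g) do g := f;
5.      S := S ∪ {g};
6.  output S
```

**Fig. 1.** The learning algorithm, following [14]

First we show that primes can serve as unused labels. A prime $P$ *occurs* in a pattern $t$ if some module of $t$ has underlying network $P$. Let $g^P$ be the labeled graph obtained by replacing each variable of $g$ by a copy of $P$ with all edges labeled $a$.

**Lemma 2.** *Let $P\in\mathcal C$ be a prime that occurs in no member of $\mathcal T$. For every pattern $g$, the following are equivalent:*

1. *$g\preceq t$ for some $t\in\mathcal T$;*
2. *$L(g)\subseteq L(\mathcal T)$;*
3. *$g^P\in L(\mathcal T)$.*

*Moreover, the primes occurring in members of $\mathcal T$ have total size at most $\|\mathcal T\|$.*

*Proof.* Clearly (1) implies (2), and (2) implies (3). Suppose that $g^P\preceq t\in\mathcal T$, and consider the parts of $g^P$. By Lemma 1, each inserted copy of $P$ is a node whose children are leaves. A part meeting this copy therefore contains it or is one of its edges.

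If no part contains the copy, then each of its edges is a part. The corresponding edges of $t$ then form a module with network $P$, contrary to the assumption. So every copy lies within one part. That part has more than one edge, so it was substituted for a variable of $t$. Turning each copy back into a variable, inside its part, shows that $g\preceq t$.

For the last statement, modules that form primes are nodes whose children are leaves, and so they are pairwise disjoint. □

**Lemma 3.** *If $g\preceq t$ and $g\ne t$, then $f\preceq t$ for some $f\in\mathrm{Up}(g)$.*

*Proof.* Some variable of $t$ is replaced by a pattern $h\neq *$. If $h$ has a constant edge, let $M$ consist of that edge. Otherwise, let $M$ be a minimal module of $h$ with at least two edges, which forms a generator. In both cases $g/M\in\mathrm{Up}(g)$, and substituting $h/M$ in place of $h$ gives $g/M\preceq t$. □

**Theorem 1.** *If a closed class has infinitely many primes, then over every nonempty alphabet* LEARN *identifies any target of $m$ patterns in polynomial time, using at most $m+1$ equivalence queries and $2mn^2$ restricted subset queries.*

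*Proof.* Some prime does not occur in $\mathcal T$. By Lemma 2, the subset query on $\{f\}$ returns `yes` exactly when $f\preceq t$ for some $t\in\mathcal T$.

We show by induction that $S\subseteq\mathcal T$. Under this hypothesis, a counterexample $G$ lies in $L(\mathcal T)\setminus L(S)$. Line 4 maintains $G\preceq g\preceq t$ for some $t\in\mathcal T$, and by Lemma 3 it ends with $g\in\mathcal T$. Also $g\notin S$, because $G\in L(g)$. Thus there are at most $m$ counterexamples.

Each assignment in line 4 decreases the sum of $|g|$ and the number of constant edges of $g$. This sum lies between $1$ and $2n$. Each counterexample therefore causes at most $2n$ rounds of at most $n$ queries. □

Next we remove the subset oracle. The learner need not know the size of the target.

**Theorem 2.** *If a closed class is dense, then finite unions are learnable at polynomial cost from equivalence and membership queries. The time is polynomial if the sets of primes in the definition of density can be computed in time polynomial in $b$.*

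*Proof.* For $b=2,4,8,\dots$, take a set of primes of total size in $(b,b^c]$. For each $P$ in the set, run LEARN with the membership query on $f^P$ in place of the subset query on $\{f\}$, and abandon the run after $b+1$ equivalence queries. Stop as soon as an equivalence query returns `yes`.

The bound on the number of rounds in line 4 holds whatever the answers are. So stage $b$ takes cost polynomial in $b$ and $n$, and also polynomial time once its primes are given. When $b\ge s$, Lemma 2 shows that some $P$ in the set does not occur in $\mathcal T$. For this $P$ all simulated answers are correct. Since $m\le b$, the run succeeds by Theorem 1. □

Deleting an edge of a wheel, and taking its ends as terminals, gives a prime. Wheels are planar and have treewidth three, so we obtain the following.

**Corollary 1.** *Over every nonempty alphabet, finite unions of patterns are learnable in polynomial time from equivalence and membership queries for planar networks, for networks of treewidth at most $w$ with $w\ge3$, and for all networks.*

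## 4 Hardness Results on the Learnability

From now on $\Lambda$ is finite. We first construct a hard family of word patterns, and then compress each member into two graph patterns.

A *word pattern* is a string of the letters $\mathbf 0,\mathbf 1$ and variables $*$, where a variable stands for a nonempty word. Let $k$ be large and put $\ell=k^2$. Fix an $8\ell\times\ell$ matrix $E$ over $\mathbb F_2$ such that $E\alpha$ has at least $2\ell$ ones for every $\alpha\neq0$. It exists because, by Hoeffding's inequality, a random matrix fails with probability at most $2^\ell e^{-\ell}<1$.

A *test* is a sequence $\rho=((i_1,b_1),\dots,(i_k,b_k))$ with $1\le i_j\le8\ell$ and $b_j\in\{0,1\}$. A pair $(\alpha,\beta)$ of vectors in $\mathbb F_2^\ell$ *passes* $\rho$ if

$$(E\alpha)_{i_j}=b_j\quad\text{or}\quad(E\beta)_{i_j}=1-b_j\qquad\text{for every }j.$$

A pair $(\alpha,\alpha)$ passes every test. If $\alpha\ne\beta$, a uniformly random $(i_j,b_j)$ violates its condition with probability at least $1/8$. Such a pair therefore passes at most a fraction $(7/8)^k$ of the tests.

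We now encode pairs as words. Let $\hat\alpha$ list the partial sums $\sum_{j\le h}E_{ij}\alpha_j$ for all $i$ and $h$, followed by $\alpha$ itself. Let $z(\alpha,\beta)=(\hat\alpha\hat\beta)^k$, a string of $k$ *blocks* with total length $q=O(k^5)$. The strings $z(\alpha,\beta)$ are the solutions of $O(q)$ equations, each involving at most three positions. These are the recurrences for the partial sums and the equalities between blocks.

To each position $p\le q$ and bit $b$, assign a *marker* $\mu(p,b)$ and a *name* $\nu(p,b)$ in $\{3,\dots,R\}$, where $R=4q+2$. These numbers are all distinct, with one exception. If $p$ and $p'$ are the positions of $(E\alpha)_i$ and $(E\beta)_i$ in block $j$, then

$$\nu(p,b)=\nu(p',1-b)=:\nu_j(i,b).$$

Write $[r_1,\dots,r_h]$ for the word $\mathbf 1\mathbf 0^{r_1}\mathbf 1\cdots\mathbf 0^{r_h}\mathbf 1$, and call the $r_i$ its *entries*. For $z\in\{0,1\}^q$ put

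$$w(z)=\mathbf 0\,[1,\mu(1,z_1),\nu(1,z_1),\dots,\mu(q,z_q),\nu(q,z_q),2]\,\mathbf 0,$$

and let $w(\alpha,\beta)=w(z(\alpha,\beta))$. For a test $\rho$, put

$$t_\rho=\mathbf 0\,[1]*[\nu_1(i_1,b_1)]*\cdots*[\nu_k(i_k,b_k)]*[2]\,\mathbf 0 .$$

**Lemma 4.** *There is a set $\Phi$ of word patterns of the form $*f*$, of total size polynomial in $k$, such that no $w(\alpha,\beta)$ lies in $L(\Phi)$ and, for every $\rho$, the binary words in $L(t_\rho)\setminus L(\Phi)$ are exactly the words $w(\alpha,\beta)$ with $(\alpha,\beta)$ passing $\rho$.*

*Proof.* Let $\Phi$ contain $*f*$ for each of the following $f$:

1. $\mathbf 0^{R+1}$;
2. each $[r,r']$ and $[r,r',r'']$ with entries in $\{0,\dots,R\}$ that is a subword of no $w(z)$;
3. each $[\mu(p_1,b_1)]*\cdots*[\mu(p_h,b_h)]$, where $p_1<\dots<p_h$ are the positions of one of the equations and the bits $b_1,\dots,b_h$ violate it.

The total size is $O(R^4)$. In $w(z)$, the occurrences of $[r]$ correspond to the entries equal to $r$. The occurrences for two nonadjacent entries are separated by a nonempty word. Markers are never adjacent, so $w(z)\notin L(\Phi)$ exactly when $z$ satisfies all the equations.

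A binary word in $L(t_\rho)\setminus L(\Phi)$ has the form $\mathbf 0[1,\dots,2]\mathbf 0$. By (1), its entries are at most $R$. By (2), the entry $1$ is followed by a marker of position $1$, and each $\mu(p,b)$ is followed by $\nu(p,b)$. This pair is followed by a marker of position $p+1$, or by $2$ if $p=q$, and nothing follows $2$. Hence the word is some $w(z)$, and therefore some $w(\alpha,\beta)$.

Finally, the entry $\nu_j(i_j,b_j)$ can occur only in block $j$, and it occurs exactly when the $j$-th condition of $\rho$ holds. These entries are adjacent neither to each other nor to the first entry. They are not adjacent to the last entry, because position $q$ holds a bit of $\beta$ itself. So $w(\alpha,\beta)\in L(t_\rho)$ if and only if $(\alpha,\beta)$ passes $\rho$. □

The next lemma applies to graph, tree and string patterns alike. Automata are nondeterministic and may have several initial states.

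**Lemma 5.** *Let $k$ be sufficiently large and $Q=2^{k/7}$. Suppose that we have targets $\mathcal T_\rho$ of size at most $Q$, distinct labeled graphs $G(\alpha,\beta)$, and a language $L_0$ containing no $G(\alpha,\beta)$, such that:*

*(a) $L(\mathcal T_\rho)=L_0\cup\{G(\alpha,\beta):(\alpha,\beta)\text{ passes }\rho\}$ for every test $\rho$;*

*(b) for every finite set $S$ of patterns, some automaton with at most $6\|S\|^3$ states accepts $w(\alpha,\beta)$ exactly when $G(\alpha,\beta)\in L(S)$.*

*Then for every learner there are a test $\rho$ and correct oracles for $\mathcal T_\rho$ such that, with probability at least $0.99$, the learner does not identify $\mathcal T_\rho$ within cost $Q$, and all its equivalence queries within this cost receive counterexamples of the form $G(\alpha,\beta)$.*

*Proof.* Put $F=L_0\cup\{G(\alpha,\alpha):\alpha\in\mathbb F_2^\ell\}$ and $\varepsilon=(7/8)^k$. Every $L(\mathcal T_\rho)$ contains $F$. A graph outside $F$ lies in $L(\mathcal T_\rho)$ for at most a fraction $\varepsilon$ of the tests.

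We claim that if $\|S\|\le Q$, then $L(S)$ and $F$ disagree on some $G(\alpha,\beta)$. Otherwise, an automaton with at most $6Q^3<2^{k/2}$ states accepts $w(\alpha,\beta)$ exactly when $\alpha=\beta$. The word $w(\alpha,\beta)$ consists of $2k$ segments, which depend alternately on $\alpha$ alone and on $\beta$ alone. For each $\alpha$, record the states at the $2k-1$ segment boundaries in an accepting run on $w(\alpha,\alpha)$. There are fewer than $2^{k^2}=2^\ell$ possible records, so two vectors $\alpha\ne\beta$ share one. Alternating between their runs gives an accepting run on $w(\alpha,\beta)$, a contradiction.

Define *ideal* oracles, which answer as if the target language were $F$. For an equivalence query of size at most $Q$, they return a graph supplied by the claim. A `yes` to a membership or subset query is correct for every $\mathcal T_\rho$, and so is a counterexample in $F$. Every other answer is witnessed by one graph outside $F$, and is correct unless that graph lies in $L(\mathcal T_\rho)$. So each ideal answer is correct for all but a fraction $\varepsilon$ of the tests. Let the oracles for $\mathcal T_\rho$ give the ideal answer whenever it is defined and correct, and any correct answer otherwise.

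Fix the learner's random bits, and run it with the ideal oracles until it halts or is about to exceed cost $Q$. For all but a fraction $Q\varepsilon$ of the tests, the real run is the same up to this point. Suppose that the ideal run outputs $S$. If $L(S)\not\subseteq F$, this output is correct for at most a fraction $\varepsilon$ of the tests. If $L(S)\subseteq F$, it is never correct, because the claim gives $L(\mathcal T_\rho)\ne F$.

The conclusion thus fails with probability at most $(Q+1)\varepsilon$ over the test and the random bits. Since $2^{1/7}<8/7$, this tends to $0$. Averaging gives the required $\rho$. □

Now let $\mathcal C$ be a closed class with finitely many primes that does not consist of paths only. Let $\gamma$ be the total size of its generators. Fix a non-series generator $B\in\mathcal C$ and an edge $e_B$ at its source. The constants and polynomials in the size bounds of Lemmas 6–8 depend only on $\Lambda$ and $B$.

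The *letter* $\mathbf 0$ is a single edge labeled $a$, and the *letter* $\mathbf 1$ is $B$ with all edges labeled $a$. Words and word patterns become graph patterns by series composition. By unique factorization, a word is an instance of a word pattern as a graph exactly when it is so as a string.

Let $B(g)$ be $\mathbf 1$ with $e_B$ replaced by $g$, source to source. Define the *bracket*

$$\langle g\rangle=B(\mathbf 0\,g\,\mathbf 0).$$

For a labeled graph $G$, the bracket $\langle G\rangle$ is a factor. By Lemma 1, the only way to obtain it by replacing the edges of $B$ uses the children of its root. Exactly one child, $\mathbf 0G\mathbf 0$, differs from $\mathbf 0$, and the source fixes its orientation. Hence $B(Y)=\langle G\rangle$ implies $Y=\mathbf 0G\mathbf 0$. In particular, bracketing is injective, and $\langle G\rangle\in L(\langle g\rangle)$ if and only if $G\in L(g)$.

The following lemma is where we use that there are only finitely many primes.

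**Lemma 6.** *There are finite sets $\mathcal J$ and $\mathcal N$ of patterns such that $L(\mathcal J)$ is the set of factors that are not letters, $L(\mathcal N)$ is the set of factors that are not brackets, and $\|\mathcal J\|=O(\gamma)$.*

*Proof.* Let $\mathcal A$ consist of the constant edges and of the non-series generators, in both orientations, with all edges variables. Put $\mathcal A_0=\mathcal A\setminus\{\mathbf 0\}$. Then $L(\mathcal A)$ is the set of all factors, and $L(\mathcal A_0\cup\{**\})$ is the set of all labeled graphs other than $\mathbf 0$. Let $\mathcal A_1$ be $\mathcal A_0$ without its member with network $B$.

For $i=1,2$, let $\mathcal B_i$ consist of the patterns obtained from $B$ by replacing $i$ edges by members of $\mathcal A_0\cup\{**\}$ and making the other edges variables. Then $\mathcal J=\mathcal A_1\cup\mathcal B_1$ is as required.

Let $\mathcal N$ consist of:

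- $\mathbf 0$ and the members of $\mathcal A_1\cup\mathcal B_2$;
- the patterns $\mathbf 1/\{e\}$ that differ from $B(*)$;
- the patterns $B(\pi)$ with $\pi\in\mathcal A\cup\mathcal A\mathcal A\cup\mathcal A_0\{*\}\cup\{*\}\mathcal A_0$.

A factor not covered by the first two items has the form $B(Y)$. The patterns $\pi$ cover exactly the graphs $Y$ that are not of the form $\mathbf 0G\mathbf 0$. So every factor that is not a bracket is covered. All instances of these patterns are factors, and none is a bracket, by the uniqueness noted before the lemma. □

Next we show that, inside a suitable context, one pattern can simulate any union.

**Lemma 7.** *For every finite nonempty set $U$ of patterns, there are a pattern $u$ and a one-variable pattern $K[*]$, of size polynomial in $\|U\|$, such that $G\mapsto K[G]$ is injective and*

$$K[G]\in L(u)\iff G\in L(U).$$

*Consequently, for every pattern $t$, the language $L(\{u,K[t]\})$ is the disjoint union of $L(u)$ and $\{K[G]:G\in L(t)\setminus L(U)\}$.*

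*Proof.* Let $U=\{f_1,\dots,f_r\}$, and let $d_i$ be $f_i$ with every variable replaced by $\mathbf 0$. Put

$$D=\mathbf 0\langle d_1\rangle\cdots\langle d_r\rangle\mathbf 0,\qquad u_i=*\langle f_i\rangle*,$$

$$K[g]=\mathbf 0\,\langle D\rangle^{r-1}\,\big\langle\mathbf 0\langle g\rangle\mathbf 0\big\rangle\,\langle D\rangle^{r-1}\,\mathbf 0,\qquad u=*\langle u_1\rangle\cdots\langle u_r\rangle* .$$

Injectivity follows from unique factorization and the injectivity of brackets.

We have $K[G]\in L(u)$ exactly when some $r$ consecutive factors, among the $2r-1$ inner factors of $K[G]$, are instances of $\langle u_1\rangle,\dots,\langle u_r\rangle$ in this order. Every such window contains the middle factor, which can occupy any of the $r$ places. Since $D\in L(u_i)$ for every $i$, the condition says that $\mathbf 0\langle G\rangle\mathbf 0\in L(u_i)$ for some $i$. This is equivalent to $G\in L(f_i)$ for some $i$. □

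Hypotheses can use the same trick. We therefore need to limit what they can say about a word placed in this context.

**Lemma 8.** *Let $K$ be as in Lemma 7. For every finite set $S$ of patterns, the set of nonempty binary words $w$ with $K[w]\in L(S)$ is recognized, among nonempty words, by an automaton with at most $6\|S\|^3$ states.*

*Proof.* It suffices to treat one pattern $h$, and then take the disjoint union of the automata. The copy of $\mathbf 0w\mathbf 0$ inside $\langle w\rangle$ is a node of the decomposition tree of $K[w]$. Let $K^\circ[Y]$ be the graph with $Y$ in place of this node.

Consider the pattern $*$ and all series patterns $h[M]$, where $M$ is a module of $h$ with either order of terminals. Let $\Pi$ contain those patterns $\pi$ among them for which $K^\circ[Y]\in L(h)$ for all $Y\in L(\pi)$. We claim that

$$K[w]\in L(h)\iff\mathbf 0w\mathbf 0\in L(\Pi).$$

The implication from right to left holds by definition. Suppose that $K[w]\preceq h$. Every part is disjoint from the node $\mathbf 0w\mathbf 0$ or nested with it. If one part contains the node, then that part was substituted for a variable, so $*\in\Pi$. Otherwise the node is a union of at least two parts. The corresponding edges of $h$ form a module $M$ with the same two terminals, and $\mathbf 0w\mathbf 0$ is an instance of $\pi=h[M]$. Hence $\pi$ is a series pattern. Putting any other instance of $\pi$ in this place gives an instance of $h$, so $\pi\in\Pi$. This proves the claim.

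An oriented series module is determined by an edge of its first constituent and an edge of its last. So $\Pi$ has at most $|h|^2$ members other than $*$.

Write $\pi\in\Pi$ as a product $\pi_1\cdots\pi_j$ of non-series patterns, where $j\le|h|$. An instance of $\pi_i$ is a single factor unless $\pi_i=*$. The words in $L(\pi)$ are therefore accepted by an automaton with states $0,\dots,j$. It moves from $i-1$ to $i$ on the letters in $L(\pi_i)$, and loops at $i$ on both letters if $\pi_i=*$.

In total there are at most $|h|^2(|h|+1)+2\le6|h|^3$ states. The outer letters of $\mathbf 0w\mathbf 0$ are removed by changing the initial and final states. □

**Theorem 3.** *Let $\mathcal C$ be a closed class with finitely many primes, other than the class of paths. Over every finite nonempty alphabet, the targets consisting of two patterns are exponentially hard. In particular, this holds for TTSP graphs.*

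*Proof.* Put $U=\Phi\cup\{*f*:f\in\mathcal J\}$. An instance of $t_\rho$ begins and ends with $\mathbf 0$. If it has a factor that is not a letter, then it lies in $L(U)$. So Lemma 4 gives

$$L(t_\rho)\setminus L(U)=\{w(\alpha,\beta):(\alpha,\beta)\text{ passes }\rho\},$$

and no $w(\alpha,\beta)$ lies in $L(U)$. Apply Lemma 7, and set

$$\mathcal T_\rho=\{u,K[t_\rho]\},\qquad G(\alpha,\beta)=K[w(\alpha,\beta)],\qquad L_0=L(u).$$

The targets and the graphs $G(\alpha,\beta)$ have size polynomial in $k$ and $\gamma$. Conditions (a) and (b) of Lemma 5 follow from Lemmas 7 and 8. Given $s$, take $k=\lfloor s^{\eta}\rfloor$ for a sufficiently small constant $\eta>0$. □

The same construction shows that density is necessary in Theorem 2.

**Theorem 4.** *If a closed class $\mathcal C$ has infinitely many primes but is not dense, then over a finite alphabet unions of two patterns are not learnable at polynomial cost from equivalence and membership queries.*

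*Proof.* For every $c$ there is $b\ge 2$ such that no set of primes has total size in $(b,b^c]$. As there are infinitely many primes, $b$ tends to infinity with $c$. Take primes in order of size as long as their total size is at most $b$. The next prime then has size greater than $b^c-b$.

Let $\mathcal C'$ be generated by the primes taken and the two-edge generators of $\mathcal C$. It contains all members of $\mathcal C$ of size at most $b^c-b$. It has $\gamma=O(b)$, and for large $c$ it contains a fixed prime $B$ of $\mathcal C$. Carry out the construction of Theorem 3 in $\mathcal C'$ with $k=b$. The targets and the graphs $G(\alpha,\beta)$ have size bounded by a polynomial in $b$ that does not depend on $c$.

Suppose that a learner for $\mathcal C$ has polynomial cost. While it receives only counterexamples $G(\alpha,\beta)$, its cost on these targets is at most $b^d$, with $d$ independent of $c$. For large $c$ we have $b^d<\min(b^c-b,\,2^{b/7})$, so its queries stay in $\mathcal C'$.

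The relation $G\preceq g$ does not depend on the ambient class. Hence membership answers and counterexamples that are correct for $\mathcal C'$ are correct for $\mathcal C$. An output correct for $\mathcal C$ is also correct for $\mathcal C'$, after dropping the patterns outside $\mathcal C'$, which have no instances there. This contradicts Lemma 5. □

We turn to trees, with the usual conventions for linear term trees [11]. A *tree pattern* is a rooted tree, ordered or unordered, whose edges are constants or variables. A variable is replaced by a tree with at least one edge. The root of that tree is identified with the upper end of the variable, and one of its leaves with the lower end. In the ordered case, the children of its root take the place of the variable among its siblings. Words are paths read from the root.

**Theorem 5.** *Over every finite alphabet with at least two labels, the following families of targets are exponentially hard:*

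1. *finite sets of regular string patterns, that is, patterns for the class of paths;*
2. *sets of two ordered tree patterns, and sets of two unordered tree patterns.*

*Proof.* Let $\mathbf 0$ and $\mathbf 1$ now be two labels, and put $U=\Phi\cup\{*c*:c\in\Lambda\setminus\{\mathbf 0,\mathbf 1\}\}$. For (1), apply Lemma 5 with $\mathcal T_\rho=U\cup\{t_\rho\}$, $G(\alpha,\beta)=w(\alpha,\beta)$ and $L_0=L(U)$. Condition (b) holds because a string pattern $h$ has an automaton with $|h|+1$ states.

For (2), add to $U$ the *fork*, a variable with two variables below its lower end. The root of an instance of $t_\rho$ has one child, so the instance is either a path or an instance of the fork. Hence $L(t_\rho)\setminus L(U)$ is again the set of words $w(\alpha,\beta)$ that pass $\rho$.

Write $U=\{u_1,\dots,u_r\}$, where $r\ge2$. Form a tree $D$ by concatenating a shortest instance of each path pattern in $U$ and attaching two leaves at the bottom. Every path pattern in $U$ begins and ends with a variable, so $D\in L(u_i)$ for all $i$.

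For $c\in\{\mathbf 0,*\}$, define $\mathrm{comb}_c(Y_1,\dots,Y_j)$ as follows. Take a path $v_0,\dots,v_{j+1}$ with root $v_0$, whose first and last edges are $c$ and whose other edges are labeled $\mathbf 0$. For $1\le i\le j$, join $v_i$ to the root of $Y_i$ by an edge labeled $\mathbf 1$, placed on the left in the ordered case. Put

$$K[Y]=\mathrm{comb}_{\mathbf 0}(\underbrace{D,\dots,D}_{r-1},Y,\underbrace{D,\dots,D}_{r-1}),\qquad u=\mathrm{comb}_*(u_1,\dots,u_r).$$

The map $K$ is injective, since $Y$ is reached from the root by the unique path labeled $\mathbf 0^r\mathbf 1$.

If $Y\in L(u_i)$, then aligning $u_i$ with $Y$ shows that $K[Y]\in L(u)$. Conversely, let $Y$ be a path with $K[Y]\in L(u)$. The vertices $v_1,\dots,v_r$ of $u$ become $r$ consecutive branching vertices of $K[Y]$. The branching vertex of a copy of $D$ has no branching neighbor. So these $r$ vertices lie on the main path and include its middle vertex. Following the edge labeled $\mathbf 1$ there gives $Y\in L(u_i)$ for some $i$. Thus (a) holds with $\mathcal T_\rho=\{u,K[t_\rho]\}$, $G(\alpha,\beta)=K[w(\alpha,\beta)]$ and $L_0=L(u)$.

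For (b), suppose that $K[w]\preceq h$, and let $y$ be the top vertex of the path $w$. We choose a path pattern $\pi$ as follows. If no vertex of $h$ lies on $w$, then $w$ is inside one substituted tree, and we put $\pi=*$. Otherwise, let $v$ be the highest vertex of $h$ on $w$. The part of $h$ below $v$ is a possibly empty path pattern $\pi_0$. If $v=y$, put $\pi=\pi_0$. If not, the path from $y$ to $v$ lies inside the tree substituted for the edge above $v$, and we put $\pi=*\pi_0$.

In each case $w\in L(\pi)$, and $K[w']\in L(h)$ for every word $w'\in L(\pi)$. Apart from $*$, at most $2|h|$ patterns $\pi$ arise as $w$ varies, each of length at most $|h|$. Their union has an automaton with at most $2|h|(|h|+1)+2\le6|h|^3$ states. All sizes are polynomial in $k$, so Lemma 5 completes the proof. □

So far, hypotheses have been unions of patterns. We finally show that a different representation does not help a learner with equivalence and membership queries.

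By a *pseudorandom function in* $\mathrm{NC}^1$ we mean polynomial-time constructible formulas $\varphi_\lambda(\kappa,z)$, with $z\in\{0,1\}^\lambda$, of the following kind. They have depth $O(\log\lambda)$, binary gates $\wedge$ and $\vee$, and literals at the leaves. For a key $\kappa$ drawn from a suitable distribution, no polynomial-time oracle algorithm distinguishes $\varphi_\lambda(\kappa,\cdot)$ from a random function with non-negligible advantage. Such functions exist under the decisional Diffie–Hellman assumption, or if factoring Blum integers is hard [13].

**Theorem 6.** *Let $\mathcal C$ and $\Lambda$ be as in Theorem 3. If there are pseudorandom functions in $\mathrm{NC}^1$, then unions of two patterns are not learnable in polynomial time from equivalence and membership queries, with any class of hypotheses that can be evaluated in polynomial time.*

*Proof.* We may assume that every bit of $z$ occurs in $\varphi=\varphi_\lambda$.

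*Evaluating a formula.* For each subformula we define a labeled graph $G$ depending only on $z$, a pattern $p$ depending only on $\kappa$, and a fixed labeled graph $D$.

| Subformula | $G$ | $p$ | $D$ |
|---|---|---|---|
| literal of $z$ | its value, as a letter | $\mathbf 1$ | $\mathbf 1$ |
| literal of $\kappa$ | $\mathbf 0$ | $*$ if true, $\mathbf 1$ if false | $\mathbf 1$ |
| $\varphi_1\wedge\varphi_2$ | $\langle G_1\rangle\langle G_2\rangle$ | $\langle p_1\rangle\langle p_2\rangle$ | $\langle D_1\rangle\langle D_2\rangle$ |
| $\varphi_1\vee\varphi_2$ | $\mathbf 0\langle G_1\rangle\langle D_2\rangle\mathbf 0\langle D_1\rangle\langle G_2\rangle\mathbf 0$ | $*\langle p_1\rangle\langle p_2\rangle*$ | $\mathbf 0\langle D_1\rangle\langle D_2\rangle\mathbf 0$ |

By induction, $D\in L(p)$ always holds, and $G\in L(p)$ holds exactly when the subformula is true. In the last row, note that $G$ has just two pairs of consecutive brackets. Write $G_z$ and $p_\kappa$ for the objects of the whole formula. They have polynomial size, because the depth is logarithmic.

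*Covering all other graphs.* A *frame* is $*$, or a product $g=g_1\cdots g_j$ with $j\le7$ in which each $g_i$ is $\mathbf 0$ or the bracket of a frame. Define

$$\mathrm{Co}(*)=\emptyset,\qquad\mathrm{Co}'(\mathbf 0)=\mathcal A_0,\qquad\mathrm{Co}'(\langle h\rangle)=\mathcal N\cup\{\langle f\rangle:f\in\mathrm{Co}(h)\},$$

with $\mathcal A_0$ and $\mathcal N$ from Lemma 6 and its proof. For $g=g_1\cdots g_j$, let $\mathrm{Co}(g)$ consist of $g*$, the nonempty proper prefixes $g_1\cdots g_i$, and the patterns $g_1\cdots g_{i-1}f$ and $g_1\cdots g_{i-1}f*$ for $i\le j$ and $f\in\mathrm{Co}'(g_i)$.

By induction, $L(\mathrm{Co}'(g_i))$ is the set of factors outside $L(g_i)$, and $L(\mathrm{Co}(g))$ is the complement of $L(g)$. Indeed, a graph outside $L(g)$ has a first wrong factor, too few factors or too many. If the brackets of $g$ are nested to depth $d$, then $\|\mathrm{Co}(g)\|=2^{O(d+1)}$.

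In $G_z$, replace by a variable every letter introduced in the first two rows of the table, including those in copies of the graphs $D$. This gives a frame $\Psi$ of depth $O(\log\lambda)$, independent of $z$. An instance of $\Psi$ determines the graphs substituted for its variables. Let $U$ consist of:

- the members of $\mathrm{Co}(\Psi)$;
- $\Psi$ with one variable replaced by a member of $\mathcal J\cup\{**\}$;
- $\Psi$ with one or two variables replaced by letters, in a combination that appears in no $G_z$.

In $G_z$, each variable of $\Psi$ holds a fixed letter or the value of a literal of $z$. Hence $L(U)$ is exactly the complement of $\{G_z:z\in\{0,1\}^\lambda\}$. By Lemma 7, the target $\{u,K[p_\kappa]\}$ has polynomial size, and its language is the disjoint union

$$L(u)\;\cup\;\{K[G_z]:\varphi(\kappa,z)=1\}.$$

Here $u$ and $K$ do not depend on $\kappa$, and they are computable in polynomial time.

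*Simulating the oracles.* Membership in $L(u)$ is decidable in polynomial time, by dynamic programming over pairs of oriented nodes of the two decomposition trees. At a series node, each non-variable child must match one child, and each variable a nonempty interval of children. At a parallel node, the non-variable children are assigned by bipartite matching. The remaining children must be at least as many as the variables, and none may remain if there is no variable. At a prime node, we try the boundedly many isomorphisms. The decomposition tree also lets us recognize a graph $K[G_z]$ and recover $z$. Thus a membership query can be answered with at most one call to $\varphi(\kappa,\cdot)$.

The rest is the standard argument originating in [20]. Given a learner and an oracle function, answer membership queries as above. Test each hypothesis, including the final output, against the oracle on $K[G_z]$ for $\lambda$ fresh random strings $z$. If a disagreement is found, return it as the counterexample. If none is found, accept. Reject if the learner stops without passing a test or exceeds its polynomial time bound.

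For the oracle $\varphi(\kappa,\cdot)$ all answers are correct, so we accept whenever the learner would succeed. For a random function, each test is passed with probability at most $\mathrm{poly}(\lambda)2^{-\lambda}$. This contradicts pseudorandomness. □

For classes defined by one excluded minor, the dividing line is explicit. Let $W_r$ be the wheel with $r$ spokes, so that $W_3=K_4$.

**Corollary 2.** *Let $H$ be a simple 3-connected graph, and consider the networks $G$ such that $G^+$ has no $H$-minor, over any finite nonempty alphabet. If $H$ is $K_4$ or $W_4$, then unions of two patterns are exponentially hard. For every other $H$, all finite unions are learnable in polynomial time from equivalence and membership queries.*

*Proof.* A 3-connected graph on at least five vertices has an edge whose contraction preserves 3-connectivity [6]. It therefore has a 3-connected minor on exactly five vertices. The complement of that minor is a matching, so the minor contains $W_4$, which has a $K_4$-minor. Thus, for $H\in\{K_4,W_4\}$, there are only finitely many primes, and Theorem 3 applies.

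Every 3-connected minor of a wheel is a wheel. So if $H$ is not a wheel, the class contains the primes obtained from all wheels. If $H=W_r$ with $r\ge5$, then $H$ has no vertex cover of size three, whereas every minor of $K_{3,j}$ has one of size at most three. The class then contains the primes obtained from all $K_{3,j}$ with $j\ge3$. In both cases Theorem 2 applies. □

## 5 Conclusion

We have classified the closed classes of two-terminal graphs for which finite unions of linear graph patterns are learnable over a finite alphabet. With infinitely many primes, the graphs themselves supply the unused symbols that the learner needs. With finitely many, one pattern can accept all malformed inputs in a fixed context, and thereby hide a second pattern. Table 1 collects the results.

**Table 1.** Learnability at polynomial cost over a fixed finite alphabet

| Class | Equivalence and subset queries | Equivalence and membership queries |
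|---|---|---|
| Closed and dense (e.g., planar) | *Yes* (Theorem 1) | *Yes* (Theorem 2) |
| Closed, infinitely many primes, not dense | *Yes* (Theorem 1) | *No* (Theorem 4) |
| Closed, finitely many primes, not only paths (e.g., TTSP) | *No*, for two patterns (Theorem 3) | *No*, for two patterns (Theorem 3) |
| Ordered or unordered trees, at least two labels | *No*, for two patterns (Theorem 5) | *No*, for two patterns (Theorem 5) |
| Strings, at least two labels | *No* (Theorem 5) | *No* (Theorem 5) |

We have not optimized the exponent in the lower bounds. Our results leave open whether a single pattern is always learnable in the hard classes, and whether subset queries combined with arbitrary hypotheses suffice there. It also remains to find the corresponding classification for variables with more than two ports, and for classes that are not closed.

## References

1. Amoth, T.R., Cull, P., Tadepalli, P.: On exact learning of unordered tree patterns. Machine Learning 44, 211–243 (2001)
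2. Angluin, D.: Queries and concept learning. Machine Learning 2, 319–342 (1988)
3. Angluin, D.: Negative results for equivalence queries. Machine Learning 5, 121–150 (1990)
4. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. 50, 336–355 (1995)
5. Arimura, H., Ishizaka, H., Shinohara, T.: Learning unions of tree patterns using queries. Theor. Comput. Sci. 185, 47–62 (1997)
6. Diestel, R.: Graph Theory, 5th edn., Section 3.2. Springer (2017)
7. Goldman, S.A., Kwek, S.S.: On learning unions of pattern languages and tree patterns. In: Proc. ALT 1999. Springer (1999)
8. Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? J. ACM 43, 840–862 (1996)
9. Hopcroft, J.E., Tarjan, R.E.: Dividing a graph into triconnected components. SIAM J. Comput. 2, 135–158 (1973)
10. Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)
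11. Matsumoto, S., Shoudai, T., Miyahara, T., Uchida, T.: Learning of finite unions of tree patterns with internal structured variables from queries. In: AI 2002. LNAI, vol. 2557, pp. 523–534. Springer (2002)
12. Miklau, G., Suciu, D.: Containment and equivalence for a fragment of XPath. J. ACM 51, 2–45 (2004)
13. Naor, M., Reingold, O.: Number-theoretic constructions of efficient pseudo-random functions. J. ACM 51, 231–262 (2004)
14. Okada, R., Matsumoto, S., Uchida, T., Suzuki, Y., Shoudai, T.: Exact learning of finite unions of graph patterns from queries. In: ALT 2007. LNAI, vol. 4754, pp. 298–312. Springer (2007)
15. Sato, M., Mukouchi, Y., Zheng, D.: Characteristic sets for unions of regular pattern languages and compactness. In: ALT 1998. LNAI, vol. 1501, pp. 220–233. Springer (1998)
16. Shoudai, T., Matsumoto, S., Suzuki, Y., Uchida, T.: Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333 (2026)
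17. Trakhtenbrot, B.A.: On the theory of repetition-free contact schemes (in Russian). Trudy Mat. Inst. Steklov 51, 226–269 (1958)
18. Tutte, W.T.: Connectivity in Graphs. University of Toronto Press (1966)
19. Uchida, T., Shoudai, T., Miyano, S.: Parallel algorithm for refutation tree problem on formal graph systems. IEICE Trans. Inf. Syst. E78-D(2), 99–112 (1995)
20. Valiant, L.G.: A theory of the learnable. Commun. ACM 27, 1134–1142 (1984)
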